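# Smoothed Online Convex Optimization with Delayed Feedback: Dynamic Regret for Every Modulus of Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In smoothed online convex optimization (SOCO) with delayed feedback, the player pays a hitting cost and a switching cost with coefficient $\lambda$, and sees the gradient of round $t$ only after a delay $d_t$. Existing dynamic regret bounds for this problem do not benefit from curvature. We study Lipschitz losses on a bounded Euclidean domain that share a modulus of convexity $\psi$, with the Lipschitz constant and diameter scaled to one and $\lambda\le T$. Firstly, we give a deterministic algorithm whose dynamic regret with switching cost is
$$O\Big(\inf_{\theta>0}\Big\{\theta(P_T+1)+\sum_{t=1}^T\psi^*\Big(\frac{d_t+\lambda}{\theta}\Big)\Big\}\Big),$$
where $\psi^*$ is the conjugate of $\psi$ and $P_T$ is the path-length. It knows $\psi$, knows neither the delays nor $P_T$, and makes one projection per round. Secondly, for $\alpha$-strongly convex losses, a variant that does not know $\alpha$ attains $O(\alpha^{-1}(d+\lambda)\log T+(\alpha^{-1}\sum_t(d_t+\lambda)^2)^{1/3}P_T^{2/3})$, where $d$ is the maximum delay. Even without delays, this removes a logarithmic factor from the best known bound. Finally, we prove that the first formula, with each summand capped at one, is the minimax regret up to universal constants. This holds for every nondecreasing delay sequence, every path-length budget of at least one, and every modulus with $\psi(1)\le1/8$.

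## 1 Introduction

SOCO models sequential decisions that are costly to revise. In round $t\in[T]$, a player chooses $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^n$, and pays a convex hitting cost $f_t(x_t)$ and a switching cost $\lambda\|x_t-x_{t-1}\|$. Under delayed feedback, the gradient $\nabla f_t(x_t)$ arrives at the end of round $t+d_t-1$, for an integer $d_t\ge1$. Performance is measured by the dynamic regret with switching cost,
$$\text{D-R-SC}=\sum_{t=1}^T\big(f_t(x_t)+\lambda\|x_t-x_{t-1}\|\big)-\sum_{t=1}^Tf_t(u_t),$$
where $x_0=0$ and $u_1,\dots,u_T\in\mathcal X$ are arbitrary comparators with path-length $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$.

For $\lambda=1$, Yang *et al.* [2025] proved an $O(\sqrt{dT(P_T+1)})$ bound with one projection per round, where $d=\max_td_t$. If gradients arrive in order, their bound becomes $O(\sqrt{S(P_T+1)})$, where $S=\sum_td_t$. These rates are set by linear losses. The hitting costs of tracking and control are usually curved, so one would like to know the price of delay and switching for curved losses.

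This question is not settled even when there is no delay. For strongly convex SOCO, a recent paper [arXiv:2612.24094] obtains the rate $T^{1/3}P_T^{2/3}$ up to a factor $\log^{2/3}T$. It leaves open whether that factor can be removed, whether the strong convexity parameter must be known, and whether the switching coefficient can vary over time.

We treat all moduli of convexity together and obtain three results.

- **A general upper bound (Theorem 2).** Our algorithm, Anchor-DOGD, attains the formula in the abstract for arbitrary delays, with a universal constant. For $\psi(r)=\alpha r^q$ with $q\ge2$, the rate is
$$\Big(\sum_t(d_t+\lambda)^{\frac q{q-1}}\Big)^{\frac{q-1}{2q-1}}(P_T+1)^{\frac q{2q-1}}.$$
The curvature thus selects a moment of the delays: the first for convex losses, and the second for strongly convex losses.
- **Strongly convex losses (Theorem 3).** A variant covers all $P_T\ge0$ without knowing the strong convexity parameter. Together with Remark 3, it answers the three questions above for dynamic regret.
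- **Optimality (Theorem 4).** After capping the cost of each round, the formula is the minimax regret for every nondecreasing delay sequence. We assume here that the path-length budget is at least the diameter, and that the modulus is a constant factor below the largest one that the Lipschitz condition permits.

The method combines two parts of the SOCO literature. An *anchor* follows the player's decisions by a rule from competitive analysis. Its movement, and its distance to any comparator, are then bounded by that comparator's path-length and by the negative terms that curvature supplies. Around the anchor we add one gradient learner per length scale. The costs of these learners decay geometrically on both sides of the relevant scale, so no logarithm appears.

## 2 Related Work

### 2.1 Dynamic Regret

Zinkevich [2003] introduced path-length bounds, and Zhang *et al.* [2018] obtained the optimal convex rate $\sqrt{T(P_T+1)}$. Baby and Wang [2021; 2022] found the rate $T^{1/3}P_T^{2/3}$ for exp-concave and strongly convex losses, up to logarithmic and dimension-dependent factors. Wang *et al.* [2026] reduce dynamic regret to switching regret.

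We use two ideas from parameter-free learning. Cutkosky and Orabona [2018] exploit curvature in static regret by centering a learner at an average of past decisions, and our anchor is a dynamic counterpart of that average. Summing several learners and splitting the comparator among them appears in Jacobsen and Cutkosky [2022].

### 2.2 Smoothed Online Convex Optimization

Zhang *et al.* [2021] obtained the optimal convex rate with switching cost by charging each expert for its movement. Zhang *et al.* [2022] used the predictor of Kapralov and Panigrahy [2011], which passes a discounted sum through a nonlinear function, as our scale learners do. Qiu *et al.* [2026] and Jacobsen *et al.* [2026] allow time-varying coefficients for convex losses. The closest result for curved losses is [arXiv:2612.24094].

Competitive algorithms for SOCO balance movement against hitting cost [Chen *et al.*, 2018]. Our anchor is a version of the move-towards-minimizer rule of Argue *et al.* [2020].

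### 2.3 OCO with Delayed Feedback

Static regret under delay is well studied for convex losses [Weinberger and Ordentlich, 2002; Quanrud and Khashabi, 2015] and for strongly convex losses [Wan *et al.*, 2022; Qiu *et al.*, 2025]. Dynamic regret for convex losses was analyzed by Wan *et al.* [2024]. Qiu *et al.* [2026] obtained $\sqrt{S(P_T+1)}$ up to logarithmic factors without in-order arrival.

Our conversion of delay into movement follows Joulani *et al.* [2016], Qiu *et al.* [2026] and Ryabchenko *et al.* [2026]. Discarding very late feedback is due to Thune *et al.* [2019], and Masoudian *et al.* [2022] proved static lower bounds for monotone delays. To our knowledge, no earlier dynamic regret bound under arbitrary delays improves with curvature.

## 3 Main Results

We state the assumptions, present Anchor-DOGD and its variant, and then give the minimax theorem. All proofs are in Section 4.

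### 3.1 Assumptions

**Assumption 1 (Bounded domain).** *The set $\mathcal X$ is closed and convex, contains $0$, and has Euclidean diameter at most $D$.*

**Assumption 2 (Bounded gradients).** *$\|\nabla f_t(x)\|\le G$ for all $t$ and $x\in\mathcal X$.*

**Assumption 3 (Modulus of convexity).** *For all $t$ and $x,u\in\mathcal X$,*
$$f_t(u)\ge f_t(x)+\langle\nabla f_t(x),u-x\rangle+\psi(\|u-x\|).$$
*Here $\psi:[0,D]\to[0,\infty)$ is continuous, $\psi(r)/r^2$ is nondecreasing, and $\psi(D)\le GD$.*

The last inequality is automatic when the diameter equals $D$. Convexity corresponds to $\psi=0$, and $\alpha$-strong convexity to $\psi(r)=\alpha r^2/2$. Our algorithms know $G$, $D$, $\lambda$ and $T\ge2$. Define $\psi^*(s)=\max_{0\le r\le D}\{sr-\psi(r)\}$ and
$$V(P)=\inf_{\theta>0}\Big\{G\theta(P+D)+\sum_{t=1}^T\psi^*\Big(\frac{Gd_t+\lambda}{\theta}\Big)\Big\}.\tag{1}$$

**Normalization.** The algorithms, Theorem 1 and all proofs use $G=D=1$. This is arranged by replacing $f_t(x)$, $\psi(r)$ and $\lambda$ with $f_t(Dx)/(GD)$, $\psi(Dr)/(GD)$ and $\lambda/G$. Then $\psi^*$ is convex and nondecreasing on $[0,\infty)$, $\psi^*(0)=0$, and
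$$s-1\le\psi^*(s)\le s.\tag{2}$$
We write $\Pi_r$ for the rescaling onto the ball of radius $r$ about the origin, and $\operatorname{len}(\cdot)$ for the path-length of a sequence. Powers of two are $1,2,4,\dots$.

### 3.2 Anchor-DOGD

The expert-algorithm and the meta-algorithm take one *step* per received gradient. We index steps by $j$ and rounds by $t$.

**Expert-algorithm.** Let $\phi(r)=\psi(r/256)$ on $[0,256]$, whose conjugate is $\phi^*(s)=\psi^*(256s)$. Let $K=\lceil\log_2T\rceil$, $r_k=2^{-k}$ and $\mu_k=\phi(r_k/2)/r_k$. At each scale $r_k$, the expert runs gradient descent with weight decay $\mu_k$.

---
**Algorithm 1** Anchor-DOGD: Expert-algorithm

**Require:** a modulus $\psi$, a price $\theta\ge1$, an anchor $z_1$ with $\|z_1\|\le1$

Set $s_1^k=0$ for $k=0,\dots,K$. In step $j$:

1. Output $o_j=z_j+\sum_{k=0}^Kr_k\|s_j^k\|^4s_j^k$.
2. Receive a gradient $g_j$ and a point $y_j$. Let $\hat y_j=\Pi_1[y_j]$.
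3. Set $s_{j+1}^k=\Pi_1[s_j^k-(g_j+\mu_ks_j^k)/\theta]$ for each $k$.
4. Obtain $z_{j+1}$ by moving $z_j$ towards $\hat y_j$ by the distance $\phi(\|\hat y_j-z_j\|)/\theta$.

---

**Theorem 1.** *Run Algorithm 1 for $J\le T$ steps on inputs with $\|g_j\|\le1$ and $\|y_j\|\le3$. Then $\|o_j\|\le3$. Moreover, take any $\kappa_j\ge1$ and any $v_j$ in the unit ball, and let $e_j=\|y_j-v_j\|$ and $Q=\|z_1-v_1\|+\operatorname{len}(v)$. Then*
$$\begin{aligned}&\sum_{j=1}^J\Big(\langle g_j,o_j-v_j\rangle+\kappa_j\|o_{j+1}-o_j\|+\tfrac14\phi\big(\tfrac1{11}\|o_j-y_j\|\big)\Big)\\&\qquad\le2+15\theta Q+7\sum_{j=1}^J\phi^*\Big(\frac{300\kappa_j}\theta\Big)+\frac16\sum_{j=1}^J\psi\Big(\frac{e_j}4\Big).\end{aligned}$$

**Remark 1.** The expert never sees the coefficients $\kappa_j$, so the bound holds for all of them simultaneously. The last sum will be cancelled by the curvature of the losses. The $\phi$ term on the left will pay for aggregating the experts.

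**Meta-algorithm.** The best price is unknown, so we combine several experts using ML-Prod [Gaillard *et al.*, 2014]. Each expert is charged for its movement and for its distance from the combined point.

---
**Algorithm 2** Anchor-DOGD: Meta-algorithm

**Require:** experts $i$ with rates $\eta_i>0$ and priors $\pi_i>0$, where $\sum_i\pi_i\le1$

Set $p_1^i=\pi_i$. In step $j$:

1. Output $y_j=\sum_iw_j^io_j^i$, where $w_j^i=\eta_ip_j^i/\sum_l\eta_lp_j^l$.
2. Receive $(g_j,\kappa_j)$, send $(g_j,y_j)$ to every expert, and obtain $o_{j+1}^i$.
3. Set $c_j^i=\kappa_j(\|o_{j+1}^i-o_j^i\|+\eta_i\|o_j^i-y_j\|^2)$ and $\bar c_j=\sum_iw_j^ic_j^i$.
4. Set $\gamma_j^i=\langle g_j,y_j-o_j^i\rangle+8(\bar c_j-c_j^i)$ and $p_{j+1}^i=p_j^i(1+\eta_i\gamma_j^i)$.

---

**Outer loop.** Let $\mathcal F_t$ be the set of rounds whose gradients arrive at the end of round $t$. Feasibility is handled by the surrogate gradient of Cutkosky and Orabona [2018]. This needs one projection per round, as in Zhao *et al.* [2022] and Yang *et al.* [2025].

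---
**Algorithm 3** Anchor-DOGD: Outer loop

Set $y=0$, $j=0$ and $\Lambda_0=0$. In round $t$:

1. Play $x_t=\Pi_{\mathcal X}[y]$ and query $\nabla f_t(x_t)$. Store $\nu_t=(y-x_t)/\|y-x_t\|$, with $\nu_t=0$ if $y=x_t$.
2. For each $\tau\in\mathcal F_t$:
   - Increase $j$ by one. Set $\sigma_j=t-j+1$, $\kappa_j=2(\sigma_j+\lambda)$ and $g_j=(\nabla f_\tau(x_\tau)+2\nu_\tau)/3$.
   - Compute the level $\Lambda_j$. If $\Lambda_j>\Lambda_{j-1}$, start a new copy of Algorithm 2 with the experts of that level.
   - Give $(g_j,\kappa_j)$ to the current copy, and let $y$ be its next output.

---

Thus $\sigma_j$ is the number of unprocessed queries just before step $j$. With $C=2^{21}$, the level $\Lambda_j$ is the least power of two $\Lambda$ such that
$$\Lambda\ge\max_{l\le j}\kappa_l\qquad\text{and}\qquad\Lambda\ge\sum_{l\le j}\psi^*(C\kappa_l/\Lambda).\tag{3}$$
Level $\Lambda$ has one expert for each power of two $\theta\le\Lambda$, with anchor $0$, prior $\theta/(2\Lambda)$ and rate $1/(256\Lambda)$.

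**Theorem 2.** *Under Assumptions 1–3, with $0\le\lambda\le GT$, for any delays and any comparators, Anchor-DOGD ensures*
$$\text{D-R-SC}\le O\big(V(P_T)\big),$$
*where the hidden constant is universal.*

**Remark 2.** For $\psi=0$, the bound is $O(\sqrt{GD(GS+\lambda T)(P_T+D)})$. This is the in-order bound of Yang *et al.* [2025], obtained here for any arrival order and without knowing $S$. For $\psi(r)=\alpha r^q$, the inequality $\psi^*(s)\le\alpha^{-1/(q-1)}s^{q/(q-1)}$ gives the rate stated in the introduction. Each received gradient takes $O(n\log^2T)$ arithmetic operations, apart from evaluating $\psi$ and $\psi^*$.

### 3.3 Strongly Convex Losses with an Unknown Parameter

For strongly convex losses, the regret should become logarithmic as $P_T\to0$. We achieve this, and dispense with knowledge of $\alpha$, by changing the levels and the experts.

Let $\Lambda_j$ be the least power of two that is at least $\max_{l\le j}\kappa_l$. Level $\Lambda$ has one expert for each pair $(\beta,\theta)$ with $1/\beta,\theta\in\{1,2,4,\dots,2^K\}$. The priors are uniform and the rates are $2^{-29}\beta/\Lambda$.

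Expert $(\beta,\theta)$ works in stages $l=0,1,\dots$ of $2^l$ steps, in the manner of Hazan and Kale [2014]. In stage $l$ it runs a new copy of Algorithm 1 with modulus $\beta r^2$ and price $\theta_l=\min\{\theta,\sqrt{2^l\Lambda}\}$. The initial anchor is the average of $\hat y_j$ over the preceding stage, or $0$ when $l=0$.

**Theorem 3.** *Under Assumptions 1–3, with $\psi(r)=\alpha r^2/2$ for an unknown $\alpha>0$ and $0\le\lambda\le GT$, for any delays and any comparators, this variant ensures*
$$\text{D-R-SC}\le O\bigg(\frac{G(Gd+\lambda)}\alpha\log T+\Big(\frac{G^2}\alpha\sum_{t=1}^T(Gd_t+\lambda)^2\Big)^{1/3}P_T^{2/3}\bigg),$$
*where the hidden constant is universal.*

**Remark 3.** Without delays, and for fixed $G,\alpha,\lambda$, the bound is $O(\log T+T^{1/3}P_T^{2/3})$. In the undelayed case the proof also covers time-varying coefficients $\lambda_t\le GT$ that are announced before $x_t$ is chosen. One sets $\kappa_j=2(1+\lambda_{j+1}/G)$, with $\lambda_{T+1}=0$. Then $\lambda$ becomes $\max_t\lambda_t$ in the first term and $\lambda_t$ in the second.

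### 3.4 The Minimax Regret

Ignoring a round costs at most $GD$, which suggests capping each summand of (1):
$$\overline V(P)=\inf_{\theta>0}\Big\{G\theta(P+D)+\sum_{t=1}^T\min\Big\{GD,\ \psi^*\Big(\frac{Gd_t+\lambda}\theta\Big)\Big\}\Big\}.$$

**Theorem 4.** *Fix a modulus $\psi$, a coefficient $\lambda\ge0$, a budget $P$ and the delays.*

*(a) A deterministic algorithm, tuned using $P$ and the multiset of delays, ensures $\text{D-R-SC}\le O(\overline V(P))$ under Assumptions 1–3 whenever $P_T\le P$. The hidden constant is universal.*

*(b) Suppose that $d_1\le\dots\le d_T$, $P\ge D$ and $\psi(D)\le GD/8$. For every randomized algorithm, even one that knows all these parameters, there are losses on $[-D/2,D/2]$ satisfying Assumptions 2 and 3, and comparators with $P_T\le P$, such that $\mathbb E[\text{D-R-SC}]\ge\overline V(P)/700$.*

**Remark 4.** For a constant delay, $\overline V=\min\{GDT,V\}$. For general delays, $\overline V(P)\ge V(P)/2$ whenever $V(P)\ge2(Gd+\lambda)(P+D)$. Indeed, the cap is inactive for $\theta\ge d+\lambda/G$. For smaller $\theta$, the capped sum is at least its value at $d+\lambda/G$, which is at least $V(P)/2$. In this regime, and under the conditions of (b), Anchor-DOGD is optimal without tuning.

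**Remark 5.** Fix $G,D,\alpha,q$ with $\alpha D^q\le GD/8$. For $\psi(r)=\alpha r^q$, a constant delay $d$ and $P\ge D$, the minimax regret is
$$\Theta\Big(T\min\big\{1,\ ((d+\lambda)P/T)^{q/(2q-1)}\big\}\Big).$$
With varying delays, $S$ no longer determines the answer. Take $q=2$, $P=D$ and $\lambda=1$. A constant delay $T^{1/4}$ gives minimax regret $\Theta(T^{1/2})$. Delaying only the last $T^{3/4}$ rounds, each by $T^{1/2}$, gives $\Theta(T^{7/12})$. Both sequences have $S=\Theta(T^{5/4})$.

## 4 Analysis

### 4.1 Proof of Theorem 1

We use $\phi(r)\le2^{-16}r^2$, and $\phi(br)\ge b^2\phi(r)$ for $b\ge1$. Put
$$\rho_j=\|\hat y_j-z_j\|,\qquad\delta_j=\phi(\rho_j)/\theta,\qquad B=\sum_j\phi(\rho_j),\qquad E=\sum_j\phi(4e_j).$$
By induction, $\rho_j\le2$, $\delta_j\le\rho_j/4$, and $z_j$ stays in the unit ball. Hence $\|o_j\|\le3$. Also $\|\hat y_j-v_j\|\le e_j\le4$.

**Step 1: the anchor.** Suppose that $e_j\le\rho_j/4$. Throughout its move, the anchor is at a distance $\rho\ge3e_j$ from $\hat y_j$. Its distance to $v_j$ therefore decreases at rate at least $(\rho-e_j)/(\rho+e_j)\ge1/2$. If instead $e_j>\rho_j/4$, that distance increases by at most $\delta_j\le\phi(4e_j)/\theta$. In both cases,
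$$\tfrac12\theta\delta_j\le\theta\big(\|z_j-v_j\|-\|z_{j+1}-v_j\|\big)+\tfrac32\phi(4e_j).$$
Summing over $j$ gives
$$B\le2\theta Q+3E.\tag{4}$$
If $\kappa_j\le\theta$, then $\kappa_j\delta_j\le\phi(\rho_j)$. Otherwise $\kappa_j\delta_j\le\phi(2)\kappa_j/\theta\le\kappa_j/\theta-\phi(1)\le\phi^*(\kappa_j/\theta)$. Thus
$$\sum_j\kappa_j\|z_{j+1}-z_j\|\le B+\sum_j\phi^*(\kappa_j/\theta).\tag{5}$$

**Step 2: one scale.** Drop the index $k$. Let $\omega_j=\|s_j\|^4s_j$, which is the gradient of $\|s\|^6/6$ at $s_j$. Let $h_j=g_j+\mu s_j$, so that $\|h_j\|\le2$.

If the projection in step $j$ is active, then $\omega_{j+1}=s_{j+1}$. Whether or not it is active, every $b_j$ in the unit ball therefore satisfies
$$\langle h_j,\omega_{j+1}-b_j\rangle\le\theta\langle s_j-s_{j+1},\omega_{j+1}-b_j\rangle.$$
By convexity, $\langle s_j-s_{j+1},\omega_{j+1}\rangle\le(\|s_j\|^6-\|s_{j+1}\|^6)/6$, and these terms have a nonpositive sum. Summation by parts gives $\sum_j\langle s_{j+1}-s_j,b_j\rangle\le\|b_J\|+\operatorname{len}(b)$. With $\Delta_j=\|\omega_{j+1}-\omega_j\|$, we conclude that
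$$\sum_j\langle g_j,\omega_j-b_j\rangle\le\theta\big(\|b_J\|+\operatorname{len}(b)\big)+\sum_j\big(\mu\|b_j\|+2\Delta_j-\mu\|s_j\|^6\big).\tag{6}$$

**Step 3: splitting the comparator.** For $\|a\|\le2$, define $a^k=\Pi_{2r_k}[a]-\Pi_{r_k}[a]$. Then $\|a^k\|\le r_k$, and $a^k=0$ unless $\|a\|>r_k$. The vectors $a^k$ point along $a$ and sum to $a-\Pi_{r_K}[a]$. Consequently,
$$\sum_k\mu_k\|a^k\|\le\sum_{k:\,r_k<\|a\|}\phi(r_k/2)\le\tfrac43\phi(\|a\|/2).$$

We also have $\sum_k\|a^k-b^k\|\le2\|a-b\|$. To see this, assume $\|b\|\le\|a\|$ and let $a'=\Pi_{\|b\|}[a]$. Passing from $a$ to $a'$ changes the pieces by at most $\|a\|-\|b\|$ in total. Passing from $a'$ to $b$ only rotates them, and changes them by at most $\|a'-b\|\le\|a-b\|$ in total.

Now take $a_j=v_j-z_j$, for which $\|a_1\|+\operatorname{len}(a)\le Q+B/\theta$. Then
$$\sum_k\big(\|a_J^k\|+\operatorname{len}(a^k)\big)\le3(Q+B/\theta).$$
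Apply (6) with $b_j=a_j^k/r_k$, multiply by $r_k$, and sum over $k$. The remainders $\Pi_{r_K}[a_j]$ cost at most $Jr_K\le1$. With $N_j=\sum_kr_k\mu_k\|s_j^k\|^6$, we obtain
$$\sum_j\langle g_j,o_j-v_j\rangle\le1+3\theta Q+3B+\sum_j\Big(\tfrac43\phi(\|a_j\|/2)+2\sum_kr_k\Delta_j^k-N_j\Big).\tag{7}$$

**Step 4: half of $N_j$ pays for movement.** Fix a scale. Let $\bar s_j=\max\{\|s_j\|,\|s_{j+1}\|\}$ and $\xi_j=30\kappa_j/\theta$. The derivative of $s\mapsto\|s\|^4s$ has norm $5\|s\|^4$, so $\Delta_j\le10\bar s_j^4/\theta$. Since $\sum_j\bar s_j^6\le1+2\sum_j\|s_j\|^6$,
$$\begin{aligned}\sum_j\Big((\kappa_j+2)\Delta_j-\frac\mu2\|s_j\|^6\Big)&\le\frac\mu4+\sum_j\Big(\xi_j\bar s_j^4-\frac\mu4\bar s_j^6\Big)\\&\le\frac\mu4+\sum_j\xi_j\min\{1,(4\xi_j/\mu)^2\}.\end{aligned}$$
The minimum is read as $1$ when $\mu=0$.

Given $\xi>0$, let $k_*$ be the least integer $k\ge0$ with $\mu_k\le4\xi$, allowing $k_*>K$. Because $\mu_{k-1}\ge2\mu_k$,
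$$\sum_kr_k\xi\min\{1,(4\xi/\mu_k)^2\}\le\xi r_{k_*}\Big(2+\sum_{i\ge1}2^i4^{1-i}\Big)=6\xi r_{k_*}.$$
Moreover, $\phi^*(10\xi)\ge5\xi r_{k_*}-\phi(r_{k_*}/2)\ge\xi r_{k_*}$. Therefore
$$\sum_j\Big((\kappa_j+2)\sum_kr_k\Delta_j^k-\frac{N_j}2\Big)\le1+6\sum_j\phi^*(300\kappa_j/\theta).\tag{8}$$

**Step 5: the other half pays for distance.** Let $R=\|o_j-z_j\|$. We claim that $N_j\ge\frac12\phi(R/8)$, and may assume $R>0$.

Scales with $r_k\le R/4$ contribute at most $R/2$ to $R$. For the other scales, put $b_k=4r_k/R>1$, so that $\sum b_k\|s_j^k\|^5\ge2$. We have $bx^5\le b^2x^6+b^{-4}$ for $x\ge0$, and $\sum b_k^{-4}\le16/15$. Hence $\sum b_k^2\|s_j^k\|^6\ge1/2$. The claim follows from $r_k\mu_k=\phi(b_kR/8)\ge b_k^2\phi(R/8)$.

Since $\|o_j-y_j\|\le11\max\{R/8,\|a_j\|/2,e_j\}$, we get
$$\tfrac14\phi\big(\tfrac1{11}\|o_j-y_j\|\big)\le\tfrac12N_j+\tfrac14\phi(\|a_j\|/2)+\tfrac14\phi(e_j).\tag{9}$$

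Finally, $\|a_j\|\le\rho_j+e_j$ gives $\phi(\|a_j\|/2)\le\phi(\rho_j)+\phi(e_j)$. Adding (5), (7), (8) and (9) bounds the left side of the theorem by
$$2+3\theta Q+6B+2E+7\sum_j\phi^*(300\kappa_j/\theta).$$
By (4), $3\theta Q+6B+2E\le15\theta Q+20E$. It remains to note that $20\phi(4e)=20\psi(e/64)\le\frac16\psi(e/4)$. ∎

### 4.2 Two Lemmas

**Lemma 1.** *Suppose that $\|g_j\|\le1$, $\|o_j^i\|\le3$, $1\le\kappa_j\le\Lambda$ and $\eta_i\le1/(256\Lambda)$ for all $i,j$. Then, for every expert $i$, Algorithm 2 satisfies*
$$\sum_j\big(\langle g_j,y_j-o_j^i\rangle+\kappa_j\|y_{j+1}-y_j\|\big)\le\frac{\ln(1/\pi_i)}{\eta_i}+14\sum_jc_j^i.$$

*Proof.* All distances are at most $6$, so $c_j^i\le7\Lambda$ and $|\eta_i\gamma_j^i|\le62/256<1/2$. Since $\sum_iw_j^i\gamma_j^i=0$, the sum $\sum_ip_j^i$ is constant, and $p_j^i\le1$. The inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ yields
$$\sum_j\big(\gamma_j^i-\eta_i(\gamma_j^i)^2\big)\le\ln(1/\pi_i)/\eta_i.$$
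Furthermore,
$$\eta_i(\gamma_j^i)^2\le2\eta_i\|o_j^i-y_j\|^2+128\eta_i(\bar c_j-c_j^i)^2\le2c_j^i+4(\bar c_j+c_j^i).$$
This proves the lemma with $4\bar c_j$ in place of $\kappa_j\|y_{j+1}-y_j\|$.

To compare these two quantities, write $w_{j+1}^i=w_j^i(1+\eta_i\gamma_j^i)/Z$, where $Z\ge1/2$. In particular, $w_{j+1}^i\le3w_j^i$. Since $\sum_iw_j^i(o_j^i-y_j)=0$,
$$y_{j+1}-y_j=\sum_iw_{j+1}^i(o_{j+1}^i-o_j^i)+\frac1Z\sum_iw_j^i\eta_i\gamma_j^i(o_j^i-y_j).$$
Using $|\gamma_j^i|\le\|o_j^i-y_j\|+8(\bar c_j+c_j^i)$, we find
$$\kappa_j\|y_{j+1}-y_j\|\le3\bar c_j+96\sum_iw_j^i\kappa_j\eta_i(\bar c_j+c_j^i)\le4\bar c_j.\qquad∎$$

We treat gradients that arrive after round $T$ as arriving at its end, which changes no decision. In Algorithm 3, let $y_j$ be the value of $y$ just before step $j$, and $y_{T+1}$ its final value. All these points have norm at most $3$.

**Lemma 2.** *(a) The numbers $\sigma_j$ take every value from $1$ to their maximum, which is at most $\min\{d,T\}$. For every convex nondecreasing $h$, $\sum_jh(\sigma_j)\le\sum_th(d_t)$.*

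*(b) For every $\theta\ge1$ there are $v_1,\dots,v_T\in\mathcal X$ with $\operatorname{len}(v)\le P_T$ such that*
$$\text{D-R-SC}\le3\mathcal L+5\theta P_T+4\sum_j\psi^*(\kappa_j/\theta),$$
*where*
$$\mathcal L=\sum_{j=1}^T\Big(\langle g_j,y_j-v_j\rangle+\kappa_j\|y_{j+1}-y_j\|-\tfrac13\psi\big(\tfrac14\|y_j-v_j\|\big)\Big).$$

*Proof.* (a) Just after query $t$, the number of unprocessed queries is $m_t=|\{\tau:0\le t-\tau<d_\tau\}|\le\min\{d,T\}$. This count starts and ends at zero and changes by one at a time. Matching its upward and downward steps shows that $(\sigma_j)$ is a permutation of $(m_t)$, and that no value is skipped.

For each integer $a\ge0$, we have $(m_t-a)_+\le|\{\tau:a\le t-\tau<d_\tau\}|$. Hence $\sum_t(m_t-a)_+\le\sum_t(d_t-a)_+$. On the nonnegative integers, $h$ is a constant plus a nonnegative combination of the functions $(\cdot-a)_+$.

(b) Let $v_1=u_1$ and $v_t=v_{t-1}+(u_t-v_{t-1})/\theta$. Then
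$$\|u_t-v_t\|+\|v_t-v_{t-1}\|\le\|u_{t-1}-v_{t-1}\|+\|u_t-u_{t-1}\|,$$
so $\operatorname{len}(v)\le P_T$. Also $\|v_t-v_{t-1}\|\le1/\theta$, and $\sum_t\|u_t-v_t\|=(\theta-1)\operatorname{len}(v)\le\theta P_T$.

Define $\bar\psi(r)=\int_0^r\psi(\min\{s,1\})/\min\{s,1\}\,ds$. The integrand is nondecreasing and at most one. Thus $\bar\psi$ is $1$-Lipschitz, $\bar\psi\le\psi$ on $[0,1]$, and $\bar\psi(r)\ge\psi(r/4)$ on $[0,4]$.

Suppose that round $t$ plays $x_t=\Pi_{\mathcal X}[y]$ with $y=y_{i(t)}$, and that its gradient is processed in step $j=j(t)$. The projection inequality gives $\|y-x_t\|\le\langle\nu_t,y-v_j\rangle$. By Assumption 3,
$$\begin{aligned}f_t(x_t)-f_t(v_j)&\le\langle\nabla f_t(x_t),y-v_j\rangle-\bar\psi(\|y-v_j\|)+2\|y-x_t\|\\&\le3\langle g_j,y-v_j\rangle-\bar\psi(\|y-v_j\|).\end{aligned}\tag{10}$$
The last expression is $4$-Lipschitz in $y$, so replacing $y_{i(t)}$ by $y_{j(t)}$ costs at most $4\|y_{i(t)}-y_{j(t)}\|$. For each $l$, at most $\sigma_l$ rounds satisfy $i(t)\le l<j(t)$. These costs and the switching cost therefore total at most $\sum_l(4\sigma_l+\lambda)\|y_{l+1}-y_l\|$. It follows that
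$$\text{D-R-SC}\le3\mathcal L+\sum_t\|u_t-v_{j(t)}\|.$$

Rounds $1,\dots,l$ have been played before step $l$, so at most $\sigma_l$ rounds satisfy $t\le l<j(t)$. Since $j(\cdot)$ is a permutation, equally many satisfy $j(t)\le l<t$. Hence
$$\sum_t\|u_t-v_{j(t)}\|\le\theta P_T+2\sum_{l<T}\sigma_l\|v_{l+1}-v_l\|.$$
In the last sum, the terms with $\sigma_l\le2\theta$ total at most $2\theta P_T$. By (2), every other term is at most $\sigma_l/\theta\le2\psi^*(\kappa_l/\theta)$. ∎

An *epoch* is a maximal run of steps with the same level $\Lambda$. Its copy of Algorithm 2 starts at $0$ rather than at the current $y_j$. This changes the epoch's first summand in $\mathcal L$ by at most $3+3\kappa_j+\frac13\le7\Lambda$. Lemma 1 therefore bounds the epoch's share of $\mathcal L$, for any of its experts, by
$$\begin{aligned}7\Lambda+\frac{\ln(1/\pi)}\eta+\sum_j\Big(&\langle g_j,o_j-v_j\rangle+14\kappa_j\|o_{j+1}-o_j\|\\&+14\eta\kappa_j\|o_j-y_j\|^2-\tfrac13\psi(e_j/4)\Big).\end{aligned}\tag{11}$$
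Here $y_j$ and $e_j=\|y_j-v_j\|$ refer to that copy.

### 4.3 Proof of Theorem 2

Let $H(\theta)=\sum_j\psi^*(C\kappa_j/\theta)$. Fix a power of two $\theta$, and take $v$ from Lemma 2. For the epoch of level $\Lambda$, let $H_\Lambda$ and $P_\Lambda$ be its shares of $H$ and $\operatorname{len}(v)$. By (3), $H_\Lambda(\Lambda)\le\Lambda$.

Choose the expert with price $\theta'=\min\{\theta,\Lambda\}$. For $r=\|o_j-y_j\|\le6$, the definition of the conjugate gives
$$14\eta\kappa_jr^2\le\frac{84\kappa_jr}{256\Lambda}\le\frac14\phi\Big(\frac r{11}\Big)+\frac14\psi^*\Big(\frac{3696\kappa_j}\Lambda\Big).$$
Apply Theorem 1 with coefficients $14\kappa_j$, noting that $256\cdot300\cdot14\le C$. Since $H_\Lambda(\theta')\le H_\Lambda(\theta)+\Lambda$, expression (11) is at most
$$O\big(\Lambda\ln(2\Lambda/\theta')+\theta P_\Lambda+H_\Lambda(\theta)\big).$$
The levels are distinct powers of two. If $\Lambda_*$ is the last of them, then
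$$\text{D-R-SC}\le O\Big(\theta P_T+H(\theta)+\Lambda_*\ln\big(2\max\{1,\Lambda_*/\theta\}\big)\Big).\tag{12}$$

If $\Lambda_*\le2\theta$, the last term is $O(\theta)$. Otherwise, we show that $H(\Lambda_*/2)\ge\Lambda_*/16$. The value $\Lambda_*/2$ violates one of the conditions in (3), and the claim is immediate if it violates the second. If it violates the first, then $\max_j\sigma_j+\lambda>\Lambda_*/4$, and there are two cases.

- If $\lambda\ge\Lambda_*/8$, all $T\ge\lambda$ steps have $\kappa_j\ge\Lambda_*/8$.
- If $\max_j\sigma_j>\Lambda_*/8$, Lemma 2(a) gives at least $\Lambda_*/16$ steps with $\kappa_j\ge\Lambda_*/8$.

By (2), each such step contributes at least one to $H(\Lambda_*/2)$, which proves the claim. Convexity of $\psi^*$ now gives
$$H(\theta)\ge\frac{\Lambda_*}{2\theta}H(\Lambda_*/2)\ge\frac{\Lambda_*^2}{32\theta},$$
which dominates the last term of (12). In all cases, $\text{D-R-SC}\le O(\theta(P_T+1)+H(\theta))$.

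Given $\vartheta>0$, let $\theta$ be the least power of two that is at least $2C\vartheta$. Lemma 2(a) gives $H(\theta)\le\sum_t\psi^*((d_t+\lambda)/\vartheta)$. Either $\theta\le4C\vartheta$, or $\theta=1$ and $\vartheta<1/2$. In the latter case, (2) shows that this sum is at least $T\ge P_T+1$. Taking the infimum over $\vartheta$ completes the proof. ∎

### 4.4 Proof of Theorem 3

Let $\kappa=\max_j\kappa_j\le4T$ and $M=\sum_j\kappa_j^2$. If $\alpha/2<2^{-K}$, the trivial bound $\text{D-R-SC}\le\kappa T\le2\kappa/\alpha$ suffices. Otherwise, some grid value $\beta$ lies in $(\alpha/4,\alpha/2]$. We then use Assumption 3 with $\psi(r)=\beta r^2$, for which $\psi^*(s)\le s^2/(4\beta)$.

Fix a grid value $\theta$, take $v$ from Lemma 2, and consider (11) for the expert $(\beta,\theta)$. Its rate satisfies $14\eta\kappa_jr^2\le\frac14\phi(r/11)$. We apply Theorem 1 to each stage with coefficients $14\kappa_j$, and bound the resulting terms.

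- The jump between stages adds at most $84\Lambda$.
- The conjugate terms of stage $l$ are $O(\sum_j\kappa_j^2/(\beta\theta_l^2))\le O(\Lambda/\beta+\sum_j\kappa_j^2/(\beta\theta^2))$.
- A negative term $-\frac16\psi(e_j/4)=-\beta e_j^2/96$ is left over in every step.

It remains to bound the initial distance of each anchor. In stage $0$ it costs at most $15\sqrt\Lambda$. For $l\ge1$, let $\bar e$ be the mean of $e_j$ over stage $l-1$. The initial distance is at most $\bar e$ plus the length of $v$ between the starts of stages $l-1$ and $l$. Since $\theta_l^2\le2^l\Lambda$,
$$15\theta_l\bar e\le\frac\beta{96}2^{l-1}\bar e^2+O\Big(\frac\Lambda\beta\Big).$$
By Jensen's inequality, the first term on the right is cancelled by the negative terms of stage $l-1$.

An epoch has $O(\log T)$ stages, and $\ln(1/\pi)/\eta=O(\Lambda\log(K+1)/\beta)$. The levels sum to at most $4\kappa$. Lemma 2(b) therefore gives
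$$\text{D-R-SC}\le O\Big(\frac\kappa\beta\log T+\theta P_T+\frac M{\beta\theta^2}\Big).$$
Take the largest grid value $\theta\le(M/(\beta P_T))^{1/3}$, where the right side is infinite if $P_T=0$. Such a value exists because $M\ge T\ge P_T$. Either it is within a factor two of the right side, or it equals $2^K$ and $M/\theta^2\le4\kappa$. The regret is thus $O(\kappa\beta^{-1}\log T+(M/\beta)^{1/3}P_T^{2/3})$. Finally, Lemma 2(a) gives $\kappa\le2(d+\lambda)$ and $M\le4\sum_t(d_t+\lambda)^2$. ∎

### 4.5 Proof of Theorem 4

Write $\ell_t=d_t+\lambda$.

**Part (a).** Fix $\theta$ that attains $\overline V(P)$ within a factor two. If $\theta<1/2$ or $\lambda>\min\{2\theta,T\}$, the expression defining $\overline V$ is at least $T/2$ at this $\theta$. Playing $0$ throughout then suffices.

Otherwise, run Anchor-DOGD, and treat any query whose delay exceeds $d_0=\lceil2\theta\rceil$ as arriving with delay $d_0$ and $g_j=0$. For such a round, (10) holds with an extra $5$ on the right, and the rest of the proof of Theorem 2 is unchanged. The regret is therefore
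$$O\Big(\theta(P+1)+\sum_t\psi^*\Big(\frac{\min\{d_t,d_0\}+\lambda}\theta\Big)+|\{t:d_t>d_0\}|\Big).$$
By (2), each summand is at most $\min\{6,\psi^*(\ell_t/\theta)\}$, and $d_t>d_0$ implies $\psi^*(\ell_t/\theta)\ge1$. This proves (a).

**Part (b): the losses.** Let $a(r)=\psi(r)/r^2$. Define $\varphi$ on $[-1/2,1/2]$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=8a(\min\{4|x|,1\})$ for $x\ne0$. Then $\varphi\ge0$, $|\varphi'|\le1/2$, and $\varphi(\pm r/4)\le\psi(r)/4$ for $r\le1$.

On a segment from $x$ to $u$ of length $r$, we have $\varphi''\ge8a(r)$ on a set of measure at least $r/2$. Integrating over that segment,
$$\varphi(u)-\varphi(x)-\varphi'(x)(u-x)=\int|u-s|\varphi''(s)\,ds\ge8a(r)\frac{r^2}8=\psi(r).$$

A *block* is an interval of rounds with first round $t$ and length $b\le\lceil\ell_t/2\rceil$. Given disjoint blocks, assign each an independent uniform sign $\epsilon$. Use the loss $\epsilon x/2+\varphi(x)$ on that block, and $\varphi(x)$ outside all blocks. These losses satisfy Assumptions 2 and 3.

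The player's expected total cost is nonnegative. Indeed, if $d_t\ge\ell_t/2$, monotonicity of the delays makes every decision in the block independent of its sign. Otherwise $b-1<\lambda$. The linear part of the block's loss, plus the switching cost inside the block, is then at least $b\epsilon x_t/2$, which has mean zero.

**The comparators.** Collect consecutive blocks into *groups*. Give group $l$ an amplitude $r_l\in[0,1]$, with $\sum_lr_l\le P+1$. Let $W_l=\sum_ib_i\epsilon_i$, summed over its blocks. The comparator equals $-\operatorname{sign}(W_l)r_l/4$ on group $l$, and $0$ elsewhere. Its path-length is at most $(P+1)/2\le P$, and the expected regret is at least
$$\sum_l\Big(\frac{r_l}8\,\mathbb E|W_l|-\frac{\psi(r_l)}4\sum_{i\in\text{group }l}b_i\Big).\tag{13}$$
It suffices to bound (13) from below, since some fixed choice of signs does at least as well as the average.

Set $\theta=\overline V(P)/(2(P+1))$, so that
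$$\sum_t\min\{1,\psi^*(\ell_t/\theta)\}\ge\theta(P+1).$$
Call a round *early* if $\ell_t\le\theta/8$, and *late* otherwise. The early rounds form a prefix.

**Case 1: at least $\theta(P+1)/2$ rounds are late.** Cut the late rounds into blocks of length $\lceil\theta/16\rceil$, the last possibly shorter. Keep the first $\lfloor P\rfloor+1$ blocks, or all of them if there are fewer. They cover at least $\theta(P+1)/32$ rounds. Make each block a group of amplitude one. Every covered round contributes at least $1/8-1/32$ to (13), for a total of at least $3\theta(P+1)/1024\ge\overline V(P)/700$.

**Case 2: the early rounds satisfy $\sum\psi^*(\ell_t/\theta)\ge\theta(P+1)/2$.** Let $h(s)=\psi^*(s)/s$, which is nondecreasing and at most one. We have
$$\psi(h(s))\le s\,h(s).\tag{14}$$
Indeed, a maximizer $r^*$ in the definition of $\psi^*(s)$ satisfies $r^*\ge h(s)$ and $\psi(r^*)\le sr^*$, and $\psi(r)/r$ is nondecreasing.

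Cut the early rounds, from left to right, into blocks with first rounds $t_i$ and lengths $b_i=\lceil\ell_{t_i}/2\rceil\le\theta/8$. Discard an incomplete last block. Put $h_i=h(\ell_{t_i}/\theta)$.

Every block $i$ that has a successor contributes at most $2b_{i+1}^2h_{i+1}/\theta$ to $\sum\psi^*(\ell_t/\theta)$. At most $\theta/4$ early rounds remain, and each contributes at most $1/8$. Hence
$$\sum_ib_i^2h_i\ge\frac{\theta^2}4(P+1)-\frac{\theta^2}{64}.$$

Form groups from left to right, closing a group as soon as $\sum b_i^2\ge\theta^2/64$, and leave any remaining blocks ungrouped. Every group has $\sum b_i^2\le\theta^2/32$. Let $\hat h_l$ be the first value of $h_i$ in group $l$. By monotonicity,
$$\sum_ib_i^2h_i\le\frac{\theta^2}{32}\Big(\sum_l\hat h_l+2\Big).$$
Since $P\ge1$, it follows that $\sum_l\hat h_l\ge6(P+1)$. Choose $r_l=\gamma\hat h_l$, where $\gamma\le1/6$ is such that $\sum_lr_l=P+1$.

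Khintchine's inequality [Szarek, 1976] gives $\mathbb E|W_l|\ge(\sum b_i^2/2)^{1/2}\ge\theta/12$. For each block $i$ of group $l$, (14) gives $\psi(r_l)\le\gamma^2\psi(\hat h_l)\le2\gamma b_ir_l/\theta$. Thus (13) is at least
$$\sum_l\theta r_l\Big(\frac1{96}-\frac1{384}\Big)=\frac{\theta(P+1)}{128}=\frac{\overline V(P)}{256}.\qquad∎$$

## 5 Conclusion

We have shown that the conjugate of the modulus of convexity governs the cost of delay and switching in dynamic regret. The resulting upper bound is dimension-free and holds for any arrival order. Its capped form is the minimax regret for nondecreasing delays, under the conditions of Theorem 4(b). For strongly convex losses, the path-length term needs neither a logarithmic factor nor knowledge of the curvature parameter.

The universal constants in our analysis are large, and we have not evaluated the algorithms empirically. Our lower bound does not cover non-monotone delays or path-length budgets below the diameter. We also leave open whether the capped bound can always be attained without tuning.

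## References

[Argue *et al.*, 2020] C. J. Argue, A. Gupta, and G. Guruganesh. Dimension-free bounds for chasing convex functions. In *COLT*, 2020.

[arXiv:2612.24094] Smoothed online learning with strongly convex losses. arXiv preprint, December 2026.

[Baby and Wang, 2021] D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. In *COLT*, 2021.

[Baby and Wang, 2022] D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. In *AISTATS*, 2022.

[Chen *et al.*, 2018] N. Chen, G. Goel, and A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. In *COLT*, 2018.

[Cutkosky and Orabona, 2018] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

[Gaillard *et al.*, 2014] P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014.

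[Hazan and Kale, 2014] E. Hazan and S. Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 15, 2014.

[Jacobsen and Cutkosky, 2022] A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. In *COLT*, 2022.

[Jacobsen *et al.*, 2026] A. Jacobsen, E. Esposito, H. Qiu, and M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.

[Joulani *et al.*, 2016] P. Joulani, A. György, and C. Szepesvári. Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. In *AAAI*, 2016.

[Kapralov and Panigrahy, 2011] M. Kapralov and R. Panigrahy. Prediction strategies without loss. In *NIPS*, 2011.

[Masoudian *et al.*, 2022] S. Masoudian, J. Zimmert, and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. In *NeurIPS*, 2022.

[Qiu *et al.*, 2025] H. Qiu, E. Esposito, and M. Zhang. Exploiting curvature in online convex optimization with delayed feedback. In *ICML*, 2025.

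[Qiu *et al.*, 2026] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. In *ICML*, 2026. arXiv:2602.06902.

[Quanrud and Khashabi, 2015] K. Quanrud and D. Khashabi. Online learning with adversarial delays. In *NIPS*, 2015.

[Ryabchenko *et al.*, 2026] A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

[Szarek, 1976] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

[Thune *et al.*, 2019] T. S. Thune, N. Cesa-Bianchi, and Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. In *NeurIPS*, 2019.

[Wan *et al.*, 2022] Y. Wan, W.-W. Tu, and L. Zhang. Online strongly convex optimization with unknown delays. *Machine Learning*, 111(3), 2022.

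[Wan *et al.*, 2024] Y. Wan, C. Yao, M. Song, and L. Zhang. Non-stationary online convex optimization with arbitrary delays. In *ICML*, 2024.

[Wang *et al.*, 2026] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

[Weinberger and Ordentlich, 2002] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7), 2002.

[Yang *et al.*, 2025] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang. Smoothed online convex optimization with delayed feedback. In *IJCAI*, 2025.

[Zhang *et al.*, 2018] L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In *NeurIPS*, 2018.

[Zhang *et al.*, 2021] L. Zhang, W. Jiang, S. Lu, and T. Yang. Revisiting smoothed online learning. In *NeurIPS*, 2021.

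[Zhang *et al.*, 2022] L. Zhang, W. Jiang, J. Yi, and T. Yang. Smoothed online convex optimization based on discounted-normal-predictor. In *NeurIPS*, 2022.

[Zhao *et al.*, 2022] P. Zhao, Y.-F. Xie, L. Zhang, and Z.-H. Zhou. Efficient methods for non-stationary online learning. In *NeurIPS*, 2022.

[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
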